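\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ub}{\overline v}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Ratio}{\mathrm{Ratio}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bxi}{\bar\xi}
\newcommand{\bmu}{\bar\mu}

\title{Faster Revenue Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{Problem definition:} A seller has tested finitely many prices and randomizes her next price to maximize the worst-case fraction of the full-information revenue. For exact conversion rates and regular or arbitrary value distributions, Bahamou, Besbes and Mouchtaki reduce the worst case to a one-parameter family. They approximate the maximin ratio within $O(1/M)$ by a linear program of size $O(M)$.
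\textbf{Methodology/results:} Assume that values are bounded and that the data guarantee positive revenue at some tested price. We extend the reduction to every class of $\rho$-concave demand curves and to every finite list of bounds on conversion rates and on their ratios. For the regular class, the monotone hazard rate class and all classes in between, we give a linear program of size $O(M)$ with error $O(1/M^2)$, where the constants depend on the data. For regular demand and exact data in which the highest price that sold also earned the most, we find an optimal mechanism and its ratio, up to one explicit scalar minimization. This case includes a single tested price. The solution shows that menus of $M$ prices cannot in general improve on the rate $1/M$.
\textbf{Managerial implications:} Confidence intervals and measured lifts can be used directly, and their worst-case value can be computed. With one exactly measured price and regular demand, an optimal discount is log-uniform.
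\end{abstract}

\section{Introduction}

Price experiments reveal demand at only a few points, and many demand curves agree with the results. One way to measure what the experiments are worth is to ask for the largest fraction of the optimal revenue that a pricing rule can secure against all of these curves. This fraction is the maximin ratio.

\citet{BBM}, henceforth BBM, showed how to approach this quantity when conversion rates are known exactly at $N$ prices and the value distribution is regular or unrestricted. Their Theorem~1 reduces the worst case for a given mechanism to a search over one parameter. Their Theorem~2 turns this reduction into a linear program on $M$ grid points with error $O(1/M)$.

Three questions remain. Does the reduction survive when the rates are only estimated, or under other shape restrictions such as a monotone hazard rate (MHR)? Is $1/M$ the right rate? Can the regular problem be solved exactly, even for one tested price? This paper addresses each of them. Throughout, values are bounded and the data guarantee positive revenue at some tested price.

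\subsection{Main Contributions}

\noindent\textbf{A reduction for inexact data and all $\rho$-concave classes.}
Theorem~\ref{thm:red} shows that one family of demand curves, indexed by a price, determines the worst-case ratio and the worst-case regret of every mechanism. It holds for every $\rho\in[-\infty,\infty)$, where $\rho=-\infty,-1,0$ give the general, regular and MHR classes. The data may be any finite list of bounds on conversion rates and on ratios of conversion rates. BBM's theorem is the case of exact rates and $\rho\in\{-\infty,-1\}$.

\smallskip\noindent\textbf{Quadratic convergence.}
For $\rho\in[-1,0]$ and all such data, Theorem~\ref{thm:lp} gives a linear program of size $O(M)$ whose value and whose mechanism are both within $O(1/M^2)$ of optimal. As in BBM, the constants depend on the data. Accuracy $\epsilon$ thus requires size $O(\epsilon^{-1/2})$ in place of $O(\epsilon^{-1})$. A new program is needed for this gain: Proposition~\ref{prop:menu} gives single-price instances on which every menu of $M$ prices, including BBM's, loses $\Omega(1/M)$.

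\smallskip\noindent\textbf{An exact solution.}
Theorem~\ref{thm:exact} solves the regular problem for exact data in which the highest price that sold also earned the most. The answer is explicit up to the minimization of an elementary function of one variable. For example, if one price was tested and its conversion rate is $q\le1/5$, the maximin ratio is
\[
\frac{1-t}{\ln(1/t)},\qquad t=\frac{q\ln(1/q)}{1-q}.
\]

\subsection{Literature Review}

The closest work is BBM and its predecessor, \citet{ABB}. The latter treats one tested price, with an exact rate or an interval, for the classes between regular and MHR. It solves the deterministic problem in closed form and approximates the randomized problem within $O(1/\sqrt M)$. We take from these two papers the idea of indexing Nature's choices by the oracle price, together with the piecewise generalized Pareto shape of the worst cases. Our normalization by demand at the oracle price develops a monotonicity lemma in BBM's proof. To our knowledge, no exact solution of the randomized regular problem was known. According to BBM, \citet{Daei} obtain closed forms for deterministic experiments with two prices.

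Without shape restrictions, \citet{EM} study the ratio under limited experimentation for discrete distributions. Proposition~\ref{prop:general} is a continuous counterpart of their analysis, included for completeness. Finite menus under moment or quantile information are studied by \citet{Wang} and \citet{vanEck}. \citet{TTW} give a two-parameter worst-case reduction for $\alpha$-regular distributions in a different informational model.

The link between regularity and $\rho$-concavity is described by \citet{Ewerhart}. \citet{Chan} use transformed values at the tested prices to estimate MHR distributions from noisy quantiles. We use the same change of variables to compute worst cases. Finding equalizing strategies from integral equations is classical in games of timing \citep{Karlin}.

\section{Problem Formulation}

A buyer has a value $v\in[0,\ub]$. We describe its distribution by the demand curve $S(p)=\mathbb P(v\ge p)$, which is a non-increasing, left-continuous function on $[0,\ub]$ with $S(0)=1$. Write $R_S(p)=pS(p)$ and $\opt(S)=\max_pR_S(p)$.

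\smallskip\noindent\textbf{Distribution classes.}
For real $\rho$ let $\Gamma(z)=(1-\rho z)^{1/\rho}$, with $\Gamma(z)=e^{-z}$ if $\rho=0$. The class $\Cc_\rho$ consists of the curves for which $\Gamma^{-1}\circ S$ is convex on $\{S>0\}$. Equivalently, whenever $S(x),S(y)>0$, the value $S(tx+(1-t)y)$ is at least the power mean of order $\rho$ of $S(x)$ and $S(y)$ with weights $t$ and $1-t$. The class $\Cc_{-\infty}$ contains all curves. The classes shrink as $\rho$ grows. The regular class is $\Cc_{-1}$, the MHR class is $\Cc_0$, and the $\alpha$-strongly regular class is $\Cc_{\alpha-1}$. As in BBM, an atom is allowed at the top of the support.

\smallskip\noindent\textbf{Information sets.}
An information set consists of tested prices $0=p_0<p_1<\dots<p_{N+1}=\ub$ and finitely many \emph{comparisons}
\begin{equation}\label{eq:comp}
S(p_j)\le\chi\,S(p_l),\qquad \chi\ge0 .
\end{equation}
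Since $S(p_0)=1$, comparisons express upper and lower bounds on any conversion rate. They also express bounds on the lift $S(p_j)/S(p_l)$, and the statement that one tested price earns at least as much as another. The data are \emph{exact} if they say that $S(p_j)=q_j$ for all $j$, with $q_0=1$ and $q_{N+1}=0$. This is BBM's setting; a positive lower bound on values is an observation with $q_j=1$.

A curve is \emph{feasible} if it lies in $\Cc_\rho$ and satisfies the comparisons. We assume that feasible curves exist and that
\[
R_0:=\max_j\ \inf_{S\text{ feasible}}\,p_jS(p_j)>0 .
\]

\noindent\textbf{Mechanisms and performance.}
A mechanism is a probability measure $\Psi$ on $[0,\ub]$. Let
\[
\Rev(\Psi,S)=\int R_S\,d\Psi,\qquad \Ratio(\Psi,S)=\frac{\Rev(\Psi,S)}{\opt(S)},\qquad \Val(\Psi)=\inf_{S\text{ feasible}}\Ratio(\Psi,S).
\]
Nature's problem is to evaluate $\Val(\Psi)$. The maximin ratio is $V=\sup_\Psi\Val(\Psi)$. We use the same notation for finite measures $\psi$, and write $|\psi|$ for the total mass.

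\section{Reduction of Nature's Problem}\label{sec:red}

BBM fix the oracle price and its conversion rate, and then optimize over each in turn. Their argument uses that the revenue of a worst-case curve is monotone between knots, which fails for MHR demand. We instead divide every feasible curve by its value at a price $r$ and take a pointwise infimum.

\subsection{Candidate Worst-case Distributions}

Let $U(r)=\sup\{S(r):S\text{ feasible}\}$ and $\Omega=\{r\in(0,\ub]:U(r)>0\}$. For $r\in\Omega$ define
\begin{equation}\label{eq:Sr}
S_r(p)=U(r)\,\inf\Big\{\frac{S(p)}{S(r)}:\ S\text{ feasible},\ S(r)>0\Big\},
\qquad H_\Psi(r)=\frac{\Rev(\Psi,S_r)}{rU(r)} .
\end{equation}

\begin{proposition}\label{prop:least}
For every $\rho\in[-\infty,\infty)$ and $r\in\Omega$, the curve $S_r$ is feasible. It is the pointwise smallest feasible curve with $S(r)=U(r)$.
\end{proposition}

\subsection{Main Characterization}

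\begin{theorem}[Reduction]\label{thm:red}
For every $\rho\in[-\infty,\infty)$, every information set and every mechanism $\Psi$,
\[
\Val(\Psi)=\inf_{r\in\Omega}H_\Psi(r)=\inf_{r\in\Omega}\Ratio(\Psi,S_r).
\]
Likewise, the supremum of the regret $\opt(S)-\Rev(\Psi,S)$ over feasible $S$ equals its supremum over $\{S_r:r\in\Omega\}$. Both statements remain true if $r$ is restricted to prices that are optimal for some feasible curve.
\end{theorem}

For exact data and $\rho\in\{-\infty,-1\}$, the curves $S_r$ are BBM's least favorable distributions, and we recover their Theorem~1. In general, $r$ need not be an optimal price for $S_r$.

\subsection{Shape of the Worst-case Distributions}

Call an index $n$ a \emph{cut} if no comparison \eqref{eq:comp} has $\chi>0$ and $j\le n<l$. In particular, $N+1$ is a cut. The gap $(p_i,p_{i+1})$ is \emph{free} if $i$ is a cut, and \emph{anchored} otherwise. In a free gap, Nature may drop demand to zero at any point.

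\begin{proposition}\label{prop:shape}
Let $-\infty<\rho\le0$ and $r\in\Omega$. Let $p_i$ be the largest tested price not above $r$, and let $n$ be the first cut with $n\ge i$. Then $S_r$ is positive exactly on $[0,\max\{r,p_n\}]$, and $\Gamma^{-1}\circ S_r$ is affine between consecutive points of $\{p_0,\dots,p_n,r\}$. Its values $z_0,\dots,z_n,z_*$ at these points are the unique solution of the following problem. First minimize $z_*$, and then maximize $\sum_jz_j$, subject to:
\begin{enumerate}
\item[(i)] $z_0=0$, and the piecewise affine interpolant is non-decreasing and convex;
\item[(ii)] $z_j\ge\chi^\rho z_l+\Gamma^{-1}(\chi)$ for every comparison with $j\le n$.
\end{enumerate}
\end{proposition}

Each $S_r$ is therefore obtained from two linear programs in at most $N+3$ variables.

\section{Near-optimal Policy and Value of Information}\label{sec:lp}

In this section $\rho\in[-1,0]$. BBM round prices down to a grid and bound each constraint coefficient by its worst value in a cell. Both steps have first-order error. We split each price between its two neighbors and impose the constraints only at grid points. Where demand can drop to zero, we also allow a density.

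\subsection{Pieces and Graded Grids}

Let $\omega=\sup\Omega$. Every optimal price of a feasible curve lies in $[R_0,\omega]$.

\begin{lemma}\label{lem:pieces}
There are finitely many breakpoints in $[R_0,\omega]$, including both endpoints and all tested prices in this interval, such that the following holds on each open interval between consecutive breakpoints, called a \emph{piece}.
\begin{enumerate}
\item[(i)] If the piece lies in an anchored gap, then $z_0,\dots,z_n,z_*$ are bounded rational functions of $r$.
\item[(ii)] If the piece lies in a free gap, then $S_r=G\cdot\one_{[0,r]}$ for a non-increasing function $G$ that does not depend on $r$. On the closure of the piece, $G$ is smooth and positive, and $R_G$ is either strictly increasing or non-increasing.
\end{enumerate}
\end{lemma}

A piece in a free gap on which $R_G$ is strictly increasing is called \emph{rising}. The breakpoints are found once, independently of $M$. On each piece $(c,c')$ we place the grid points
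\[
c'-(c'-c)(j/M)^2,\qquad j=0,\dots,M .
\]
Let $\mathbb A$ be the set of all breakpoints and grid points. A \emph{cell} is an open interval between consecutive points of $\mathbb A$. It is rising if its piece is.

\subsection{Linear Program and Near-Optimality}

Let $\mathcal P_M$ be the set of mechanisms that are non-negative combinations of point masses on $\mathbb A$ and of the measures $d\ln R_G$ restricted to single rising cells. Consider
\begin{equation}\label{eq:lp}
\begin{aligned}
V_M=\max_{\Psi\in\mathcal P_M,\ \lambda\in[0,1]}\ \lambda\qquad\text{s.t.}\quad
&H_\Psi(x)\ge\lambda&&\text{for all }x\in\mathbb A\cap\Omega,\\
&H_\Psi(x'-)\ge\lambda&&\text{for all rising cells }(x,x').
\end{aligned}
\end{equation}
This is a linear program in the weights of $\Psi$, with $O(M)$ variables and constraints. Its coefficients are values or one-dimensional integrals of explicit functions.

\begin{theorem}[Quadratic convergence]\label{thm:lp}
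Fix $\rho\in[-1,0]$ and an information set. There is a constant $C$ such that, for every $M\ge1$ and every optimal solution $\Psi_M$ of \eqref{eq:lp},
\[
|V_M-V|\le\frac{C}{M^2}\qquad\text{and}\qquad \Val(\Psi_M)\ge V-\frac{C}{M^2}.
\]
\end{theorem}

The number $V_M$ need not be a lower bound on $V$. A certified lower bound with the same order of accuracy is $\Val(\Psi_M)$, which Theorem~\ref{thm:red} expresses as a one-dimensional infimum.

\section{Exact Values of Information}\label{sec:exact}

In this section the data are exact, so $R_0=\max_jp_jq_j$.

\subsection{Regular demand when the highest selling price is best}

Let $\rho=-1$ and let $n$ be the last index with $q_n>0$. Assume that $p_nq_n=R_0$. For $1\le j\le n$, let $1/G_j(p)=\alpha_j+\sigma_jp$ be the line through $(p_{j-1},1/q_{j-1})$ and $(p_j,1/q_j)$. Set $G_0\equiv1$, so that $\alpha_0=1$ and $\sigma_0=0$. Define
\[
u(p)=\frac{pG_{n-1}(p)}{R_0},\qquad \ell(p)=\frac{pG_n(p)}{R_0},\qquad a=\frac1{u(p_n)}\in(0,1],\qquad E=\ell(p_{n+1})\ge1 .
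\]
If $a<1$, let $\kappa=\alpha_n/\alpha_{n-1}\in[0,1]$, $\beta=1-\kappa a$ and $\bxi=1-\frac{a\ln(1/a)}{1-a}$. For $\xi\in[0,\bxi]$ put
\begin{gather*}
m(\xi)=\frac{1-\xi/\bxi}{a},\qquad B(\xi)=m(\xi)-\frac{\ln(1-\beta\xi)}{\beta\bxi},\\
\Phi(\xi)=m(\xi)-\frac{\ln(1-\xi)}{\bxi}+\ln^+\frac{E}{B(\xi)},
\end{gather*}
where $\ln^+=\max\{\ln,0\}$.

\begin{theorem}[Exact maximin ratio]\label{thm:exact}
Suppose that $\rho=-1$, the data are exact and $p_nq_n=R_0$. If $a=1$, then $V=1/(1+\ln E)$. If $a<1$, let $\xi^*$ minimize $\Phi$ on $[0,\bxi]$. Then $V=1/\Phi(\xi^*)$, and an optimal mechanism is $V\psi^*$, where $\psi^*$ is the sum of
\begin{enumerate}
\item[(i)] the measure $\bxi^{-1}\,d\ln u$ on $\{p\in(p_{n-1},p_n):a\,u(p)>1-\xi^*\}$;
\item[(ii)] a mass $m(\xi^*)$ at $p_n$;
\item[(iii)] the measure $d\ln\ell$ on $\{p\in(p_n,p_{n+1}):\ell(p)>B(\xi^*)\}$.
\end{enumerate}
\end{theorem}

\subsection{Pricing with a single point}

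\begin{corollary}\label{cor:one}
Let $\rho=-1$, $N=1$ and $q_1=q\in(0,1)$. Theorem~\ref{thm:exact} applies with $a=q$, $\beta=1-q$ and $E=\ub/(qp_1+(1-q)\ub)$. Part (i) of the mechanism is log-uniform on $((1-\xi^*)p_1,p_1)$. If $q\le1/5$, then parts (ii) and (iii) vanish and $V=\bxi/\ln\frac1{1-\bxi}$.
\end{corollary}

As $\ub\to\infty$, the formula gives $31.08\%$, $67.77\%$, $56.02\%$ and $41.45\%$ for $q=0.01,\,0.25,\,0.5,\,0.75$. The numerical estimates of \citet[Table~1]{ABB} for unbounded values, stated with an error of at most $1\%$, are $31.12\%$, $67.75\%$, $55.99\%$ and $41.35\%$.

\subsection{The limits of finite menus}

\begin{proposition}\label{prop:menu}
Under the assumptions of Theorem~\ref{thm:exact}, suppose that $a<1$. There is $\delta>0$ such that, for every $M$, every mechanism supported on $M$ prices has $\Val(\Psi)\le V-\delta/M^2$. If $E>1/a$, the bound improves to $\Val(\Psi)\le V-\delta/M$.
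\end{proposition}

The second case occurs for $N=1$, $q=3/4$ and $\ub=10p_1$. Hence the rate of BBM's program cannot be improved by a sharper analysis, and the densities in \eqref{eq:lp} cannot be dropped. The first bound applies to the observations $(1,\frac12)$ and $(2,\frac14)$ with $\ub=3$. This instance has no rising piece, so $\Psi_M$ is a menu of $O(M)$ prices, and its rate is optimal among menus.

\subsection{The general class}

For $\rho=-\infty$ and exact data, no discretization is needed. Let $L(p)=q_{i+1}$ on $(p_i,p_{i+1}]$. For $b\ge R_0$, let $\nu_b$ have density $\frac{q_i}{(q_i-q_{i+1})p}$ on $(b/q_i,p_{i+1})$ for each $i$ with $q_i>q_{i+1}$, omitting empty intervals. Put $m_b=(b-\Rev(\nu_b,L))/R_0$.

\begin{proposition}\label{prop:general}
For $\rho=-\infty$ and exact data,
$1/V=\min\{m_b+|\nu_b|:\ b\ge R_0,\ m_b\ge0\}$.
\end{proposition}

\section{Handling Noisy Conversion Rates}

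BBM treat sampling noise by projecting the empirical rates and evaluate the result numerically. Our theorems give a finite-sample guarantee instead. Suppose that $T$ independent purchase decisions are observed at each of $p_1,\dots,p_N$, with empirical rates $\hat q_j$. Take as the information set the intervals $\hat q_j\pm\sqrt{\ln(2N/\epsilon)/(2T)}$.

If the true curve lies in $\Cc_\rho$ with $\rho\in[-1,0]$, then by Hoeffding's inequality it is feasible with probability at least $1-\epsilon$. On that event, provided some interval has a positive lower endpoint, $\Psi_M$ earns at least the fraction $\Val(\Psi_M)\ge V-C/M^2$ of the optimal revenue. Here $V$ and $C$ depend on the observed intervals.

\section{Conclusion}

The one-dimensional reduction holds because $\rho$-concavity and comparisons are preserved by rescaling and by pointwise infima. It leads to a quadratically convergent program for $\rho\in[-1,0]$, and to an exact solution for regular demand and exact data when the highest selling price is best. We have not bounded the constant of Theorem~\ref{thm:lp} uniformly in the data. Exact solutions for MHR demand, and for regular demand with an interior best price, remain open.

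\begin{thebibliography}{99}
\bibitem[Allouah et~al.(2023)]{ABB} Allouah, A., Bahamou, A. and Besbes, O. (2023). Optimal pricing with a single point. \emph{Management Science}. arXiv:2103.05611.
\bibitem[Bahamou et~al.(2024)]{BBM} Bahamou, A., Besbes, O. and Mouchtaki, O. (2024). Fast revenue maximization. arXiv:2407.07316, version of May 2026.
\bibitem[Chan et~al.(2026)]{Chan} Chan, T.~C.~Y., Chen, N., Fernandes, C. and Maaz, M. (2026). Estimating distributions with failure rate properties from noisy quantile data. arXiv:2607.13212.
\bibitem[Daei Naby et~al.(2024)]{Daei} Daei Naby et~al. (2024). Working paper, as described in the literature review of Bahamou et~al. (2024).
\bibitem[Eren and Maglaras(2010)]{EM} Eren, S. and Maglaras, C. (2010). Monopoly pricing with limited demand information. \emph{Journal of Revenue and Pricing Management} 9.
\bibitem[Ewerhart(2013)]{Ewerhart} Ewerhart, C. (2013). Regular type distributions in mechanism design and $\rho$-concavity. \emph{Economic Theory} 53.
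\bibitem[Karlin(1959)]{Karlin} Karlin, S. (1959). \emph{Mathematical Methods and Theory in Games, Programming, and Economics}, Vol.~II. Addison-Wesley.
\bibitem[Tang et~al.(2026)]{TTW} Tang, Z.~G., Tao, Y. and Wang, S. (2026). Pricing with an informed buyer. arXiv:2602.18038.
\bibitem[van Eck et~al.(2026)]{vanEck} van Eck, T.~S.~G., Kleer, P. and van Leeuwaarden, J.~S.~H. (2026). Mean-variance finite-menu pricing. arXiv:2611.36348.
\bibitem[Wang(2023)]{Wang} Wang, S. (2023). The power of simple menus in robust selling mechanisms. Preprint.
\end{thebibliography}

\appendix

\section{Proof of Results in Section~\ref{sec:red}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:least}}]
Let $k(p)$ be the infimum in \eqref{eq:Sr}. Each function $S/S(r)$ is non-increasing and upper semicontinuous. Hence so is $k$, and therefore $k$ is left-continuous. Moreover $k(r)=1$ and $k(0)=1/U(r)$. So $S_r=U(r)k$ is a demand curve with $S_r(r)=U(r)$.

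For a comparison \eqref{eq:comp}, we have $k(p_j)\le S(p_j)/S(r)\le\chi S(p_l)/S(r)$. Taking the infimum over $S$ gives $k(p_j)\le\chi k(p_l)$.

Let $\rho$ be finite and suppose that $k(x),k(y)>0$. Power means are homogeneous and monotone. So at $tx+(1-t)y$, each $S/S(r)$ is at least the power mean of $k(x)$ and $k(y)$, and the same then holds for $k$. Thus $S_r$ is feasible. Minimality is immediate from \eqref{eq:Sr}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:red}}]
Let $S$ be feasible with optimal price $r$. Then $r\in\Omega$, because $\opt(S)\ge R_0>0$. By \eqref{eq:Sr},
\begin{equation}\label{eq:chain}
\Ratio(\Psi,S)=\int\frac{pS(p)}{rS(r)}\,d\Psi(p)\ge H_\Psi(r).
\end{equation}
For every $r\in\Omega$ we also have $H_\Psi(r)\ge\Ratio(\Psi,S_r)\ge\Val(\Psi)$, since $S_r$ is feasible and $\opt(S_r)\ge rU(r)$. Taking infima proves the statement for the ratio.

For the regret, take $S$ and $r$ as in \eqref{eq:chain}. Then $0\le1-\Ratio(\Psi,S)\le1-H_\Psi(r)$ and $S(r)\le U(r)$. Therefore
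\[
\opt(S)-\Rev(\Psi,S)\le rU(r)\big(1-H_\Psi(r)\big)\le\opt(S_r)-\Rev(\Psi,S_r).
\]
The reverse inequality between the suprema holds because each $S_r$ is feasible. The same inequalities apply when $r$ ranges only over optimal prices.
\end{proof}

\begin{lemma}\label{lem:ops}
Let $\rho$ be finite and let $S$ be feasible.
\begin{enumerate}
\item[(i)] \emph{(Interpolation.)} Suppose $(x,x')$ contains no tested price. If $S(x')>0$, replace $\Gamma^{-1}\circ S$ by its chord on $(x,x')$. Otherwise replace $S$ by zero there. The result is feasible and at most $S$.
\item[(ii)] \emph{(Truncation.)} If $n\le N$ is a cut and $x\in[p_n,p_{n+1})$, then $S\cdot\one_{[0,x]}$ is feasible.
\item[(iii)] If $n$ is not a cut, then $S(p_n)\le\chi S(p_{n+1})$ for some $\chi>0$ independent of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing an arc of a convex function by its chord preserves convexity and does not lower the function. Restricting the domain also preserves convexity. In (i), no value at a tested price changes. In (ii), a comparison with $j>n$ now has left side zero. A comparison with $j\le n$ has $\chi=0$ or $l\le n$, so it is unaffected. In (iii), some comparison has $\chi>0$ and $j\le n<l$, and then $S(p_n)\le S(p_j)\le\chi S(p_l)\le\chi S(p_{n+1})$.
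\end{proof}

Since $R_0>0$, part (ii) shows that $0$ is not a cut.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:shape}}]
By Lemma~\ref{lem:ops}(iii), $S_r(p_n)>0$. Truncate $S_r$ at $\max\{r,p_n\}$ and interpolate between the listed points. The result is feasible, is at most $S_r$, and has the same value at $r$. By Proposition~\ref{prop:least} it equals $S_r$.

Every comparison with $j\le n$ has $\chi>0$, because $S_r(p_j)>0$. Hence it also has $l\le n$. The identity $\Gamma^{-1}(\chi s)=\chi^\rho\Gamma^{-1}(s)+\Gamma^{-1}(\chi)$ now shows that conditions (i) and (ii) describe exactly the feasible curves of this shape. Among them, $S_r$ has the largest value at $r$, and it is the smallest curve with that value. Since $\Gamma$ is decreasing, the claim follows.
\end{proof}

\section{Proof of Results in Section~\ref{sec:lp}}

In this appendix, $C$, $C_1$, $\delta$ and the constants in $O(\cdot)$ are positive and depend only on $\rho$ and the information set. We use four elementary facts.
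\begin{enumerate}
\item[(F1)] If $S\in\Cc_{-1}$, then $x\mapsto1/R_S(1/x)=x/S(1/x)$ is convex where it is finite, being a perspective of $1/S$. Hence $R_S$ is non-decreasing up to any optimal price.
\item[(F2)] By \eqref{eq:Sr}, $rH_\Psi(r)$ is the infimum of $\Rev(\Psi,S)/S(r)$ over feasible $S$ with $S(r)>0$. It is therefore non-decreasing on $\Omega$.
\item[(F3)] (Hardy's lemma.) If two measures on $(c,c')$ satisfy $\pi((c,r])\ge\pi'((c,r])$ for all $r$, then $\int g\,d\pi\ge\int g\,d\pi'$ for every non-increasing $g\ge0$. This follows by integrating over the level sets of $g$.
\item[(F4)] Every cell has length $O(1/M)$. The last cell of a piece has length $O(1/M^2)$. Every other cell $(x,x')$ of a piece $(c,c')$ satisfies $(x'-x)^2/(c'-x')\le9(c'-c)/M^2$, because $(2j-1)^2\le9(j-1)^2$ for $j\ge2$.
\end{enumerate}

\subsection{Structure of the Pieces}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pieces}}]
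Fix a gap $(p_i,p_{i+1})$ that meets $\Omega$.

Suppose first that the gap is anchored. By Lemma~\ref{lem:ops}(iii), $U(p_{i+1})>0$, so the whole gap lies in $\Omega$. The same lemma gives $S_r(p_n)\ge\delta U(r)\ge\delta U(p_{i+1})$. So the values in Proposition~\ref{prop:shape} are bounded.

After clearing denominators, the constraints of that proposition define a polyhedron whose coefficients are affine in $r$. A unique lexicographic optimum is a vertex. By Cramer's rule, each vertex is given by one of finitely many vectors of rational functions of $r$. Whether such a vector is defined and feasible, and how it ranks against another, depends on the signs of finitely many rational functions. Placing breakpoints at the zeros and poles of those that are not identically zero proves (i).

Suppose next that the gap is free, so $n=i\ge1$. The constraints on $(z_0,\dots,z_i)$ define a polyhedron that does not depend on $r$. The only other constraint is
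\[
z_*\ge z_i+(r-p_i)\frac{z_i-z_{i-1}}{p_i-p_{i-1}},
\]
and it binds at the optimum. Thus the whole gap lies in $\Omega$, and the optimal $(z_0,\dots,z_i)$ is a vertex of a fixed polyhedron. The ranking of these vertices changes at finitely many $r$, where we place breakpoints. Between them, $S_r=G\cdot\one_{[0,r]}$ with $G$ fixed, and $G(p)=\Gamma(\alpha+\sigma p)$ on the gap. The derivative $R_G'(p)$ has the sign of the affine function $1-\rho\alpha-(1+\rho)\sigma p$. One more breakpoint therefore gives (ii).
\end{proof}

\subsection{Lower Bound Guarantee of the Linear Program}

\begin{lemma}\label{lem:lower}
If $(\Psi,\lambda)$ is feasible for \eqref{eq:lp}, then $\Val(\Psi)\ge\lambda-C/M^2$.
\end{lemma}

\begin{proof}
Write $H=H_\Psi$. By Theorem~\ref{thm:red}, it suffices to bound $H$ from below on each cell $(x,x')$. Let $(c,c')$ be its piece and $(p_i,p_{i+1})$ its gap. By (F2), $H(r)\ge\lambda x/r$ on the cell. In particular, $H(x+)\ge\lambda$.

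\emph{Step 1: free gaps.} Here $H=W/R_G$, where $W(r)=\int_{[0,r]}R_G\,d\Psi$. If the cell is not rising, then $W$ is constant on it and $H$ is non-decreasing. If it is rising, then $W$ is an affine function of $R_G$ on it. So $H$ is monotone and lies between $H(x+)$ and $H(x'-)$. In both cases $H\ge\lambda$.

\emph{Step 2: a derivative bound in anchored gaps.} Let $K(p,r)=pS_r(p)/(rU(r))$, so that $H(r)=\int K(p,r)\,d\Psi(p)$. Let $d=p_{i+1}-r$. We claim that, for $r$ in the piece and $p\ne r$,
\begin{equation}\label{eq:selfbound}
|\partial_r^2K|\le\frac{C_1}{d}\,\big(C_1+\partial_rK\big).
\end{equation}

For $p>p_n$ we have $K=0$. Otherwise $K=p\,\Gamma(z(p,r))/(r\,\Gamma(z_*(r)))$, where $z(p,r)=\Gamma^{-1}(S_r(p))$ is non-negative and bounded. A bounded rational function on a bounded interval has bounded derivatives of each order. We distinguish three cases.

If $p$ lies outside the gap, then $z(p,r)$ is a fixed convex combination of the $z_j(r)$. So its first two derivatives in $r$ are uniformly bounded.

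If $p_i<p<r$, then $z(p,r)=z_i(r)+s(r)(p-p_i)$. The slope $s(r)$ is rational, and by convexity it lies between $0$ and $(z_{i+1}-z_i)/(p_{i+1}-p_i)$. The derivatives are again uniformly bounded. In these two cases set $X=0$.

If $r<p<p_{i+1}$, put $e=p_{i+1}-p\in(0,d)$ and $\zeta=z_{i+1}-z_*\ge0$. Then $z(p,r)=z_{i+1}(r)-\zeta(r)e/d$. Set $X=\zeta e/d^2$, so that $0\le X\le C/d$.

In all three cases,
\[
\partial_rz=-X+O(1),\qquad \partial_r^2z=O\big((1+X)/d\big).
\]
Now $-\Gamma'$ is bounded away from zero on bounded subsets of $[0,\infty)$, and $p\ge R_0$ whenever $X>0$. Hence $\partial_rK\ge\delta X-C$. Since $X^2\le CX/d$, we also have $|\partial_r^2K|\le C(1+X)/d$. These two bounds give \eqref{eq:selfbound}.

\emph{Step 3: cells in anchored gaps.} On the last cell of a piece, $H(r)\ge\lambda x/r\ge\lambda-C/M^2$ by (F4).

Consider any other cell. It carries no mass, so $H$ is twice continuously differentiable on it. Integrating \eqref{eq:selfbound} against $\Psi$ gives
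\[
H''\le\frac{C_1^2}{c'-x'}\qquad\text{wherever }H'\le0 .
\]
The point $x'$ is interior to the piece, so $H$ is continuous at $x'$, and $H(x')\ge\lambda$.

If $H$ falls below $\lambda$ on the cell, it therefore has an interior minimizer $r^*$, with $H'(r^*)=0$. Take $r\in(x,r^*)$ with $H'(r)<0$, and integrate $H''$ from $r$ to the next zero of $H'$. This gives $-H'(r)\le C_1^2(x'-x)/(c'-x')$. By (F4),
\[
H(r^*)\ge H(x+)-\frac{C_1^2(x'-x)^2}{c'-x'}\ge\lambda-\frac C{M^2}.\qedhere
\]
\end{proof}

\subsection{Discretization of the Mechanism Space}

\begin{lemma}\label{lem:upper}
For every mechanism $\Psi$, we have $V_M\ge\Val(\Psi)-C/M^2$.
\end{lemma}

\begin{proof}
Let $\lambda=\Val(\Psi)$. We may assume $\lambda>0$. A price outside $[R_0,\omega]$ earns at most $R_0$. So we may move all such mass to a tested price that guarantees $R_0$.

\emph{Step 1: rising pieces.} Treat the rising pieces $I=(c,c')$ one at a time, and write $R=R_G$. By Theorem~\ref{thm:red}, $W(r)=\int_{[0,r]}R\,d\Psi\ge\lambda R(r)$ on $I$. By right-continuity this also holds at $c$.

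Let $t$ be the largest point of $[c,c']$ with $\lambda R(t)\le W(c)$, and let $\nu=\lambda\,d\ln R$ on $(t,c')$. For $r\in I$,
\[
\int_{(c,r]}R\,d\nu=\big(\lambda R(r)-W(c)\big)^+\le\int_{(c,r]}R\,d\Psi .
\]
By (F3) with $g=\one_{(c,r]}/R$, we get $\nu((c,r])\le\Psi((c,r])$. Replace $\Psi$ on $I$ by $\nu$, and put the remaining mass $\Psi(I)-\nu(I)$ at $c'$. This raises prices within $[c,c']$ in the sense of first-order stochastic dominance.

The new mechanism still guarantees $\lambda$. To see this, let $S$ be feasible with optimal price $r$.
\begin{itemize}
\item If $r\ge c'$, then $R_S$ is non-decreasing on $[0,c']$ by (F1), so revenue has not fallen.
\item If $r\le c$, truncate $S$ at $c$. The truncated curve is feasible, is at most $S$, and has the same optimal revenue. Its expected revenue is unaffected by the replacement.
\item If $r\in I$, then by \eqref{eq:chain} the new ratio is at least $\max\{W(c),\lambda R(r)\}/R(r)\ge\lambda$.
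\end{itemize}

\emph{Step 2: rounding the thresholds.} In each rising piece, at most one cell $(x,x')$ contains $t$. Its mass is at most $\ln(R(x')/R(x))\le\ln(x'/x)=O(1/M)$. Move this mass to $x$. Each unit moved from $p$ loses
\[
R_S(p)-R_S(x)\le(1-x/p)\,\opt(S)=O(1/M)\,\opt(S).
\]
The resulting mechanism $\Psi^1$ has $\lambda_1:=\Val(\Psi^1)\ge\lambda-C/M^2$. On every rising cell it is a multiple of $d\ln R_G$.

\emph{Step 3: splitting the other prices.} Write each price in a non-rising cell $(x,x')$ as $p=\vartheta x+(1-\vartheta)x'$. Replace unit mass at $p$ by mass $\vartheta p/x$ at $x$ and mass $(1-\vartheta)p/x'$ at $x'$. These two masses sum to
\[
1+\vartheta(1-\vartheta)\frac{(x'-x)^2}{xx'}=1+O(1/M^2).
\]
Call the resulting measure $\psi$. Then $\psi/|\psi|\in\mathcal P_M$ and $|\psi|\le1+C/M^2$.

Given a feasible $S$, let $\hat S$ be its interpolation on all non-rising cells, as in Lemma~\ref{lem:ops}(i). It is feasible, and it agrees with $S$ on $\mathbb A$ and on rising cells. Since $\Gamma$ is convex, the two new masses earn
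\[
p\big(\vartheta S(x)+(1-\vartheta)S(x')\big)\ge p\,\hat S(p)
\]
against $S$. For every $r$ in $\mathbb A$ or in a rising cell, it follows that
\[
\Rev(\psi,S)\ge\Rev(\Psi^1,\hat S)\ge\lambda_1\opt(\hat S)\ge\lambda_1\,rS(r).
\]
Taking $S=S_r$ gives $H_\psi(r)\ge\lambda_1$ for all such $r\in\Omega$. Hence $(\psi/|\psi|,\lambda_1/|\psi|)$ is feasible for \eqref{eq:lp}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lp}}]
Lemma~\ref{lem:upper} gives $V_M\ge V-C/M^2$. Lemma~\ref{lem:lower} gives $V\ge\Val(\Psi_M)\ge V_M-C/M^2$. Both claims follow after doubling $C$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:exact}}

By Theorem~\ref{thm:red}, $1/V$ is the infimum of $|\psi|$ over measures with $H_\psi\ge1$ on $\Omega$.

\subsection{The Regular Class}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
We measure revenue in units of $R_0$. Convexity of $1/S$ gives $\sigma_n\ge\sigma_{n-1}$, and $\alpha_{n-1}-\alpha_n=(\sigma_n-\sigma_{n-1})p_{n-1}$. We have $\alpha_0=\alpha_1=1$, and $p_nq_n\ge p_{n-1}q_{n-1}$ gives $\alpha_n\ge0$. Thus $u$ and $\ell$ are non-decreasing, and $a\le1$. Also $a<1$ exactly when $\sigma_n>\sigma_{n-1}$. In that case $\alpha_{n-1}>0$ and $\kappa\in[0,1]$. Assume $a<1$ until the end of Step~5, and put $\gamma=1-a$.

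\emph{Step 1: Nature's curves.} By (F1), no feasible curve earns more than $p_{n-1}q_{n-1}\le R_0$ at a price up to $p_{n-1}$. So every feasible curve has an optimal price $r$ that either lies in $[p_n,p_{n+1})$, or lies in $(p_{n-1},p_n)$ and satisfies $u(r)>1$. Proposition~\ref{prop:shape} describes $S_r$ in both cases. All these curves coincide on $[0,p_{n-1}]$.

For $r\in[p_n,p_{n+1})$, the curve $S_r$ earns $\ell$ on $(p_{n-1},r]$ and nothing above $r$. The benchmark $rU(r)$ is $\ell(r)$.

For the second case, use the following coordinates on $(p_{n-1},p_n]$:
\[
y=R_0\alpha_{n-1}\Big(\frac1p-\frac1{p_n}\Big),\qquad \xi=1-au=\frac{y}{a+y}.
\]
Both vanish at $p_n$, and both equal $\gamma$ where $u=1$. In these coordinates,
\[
u=\frac1{a+y},\qquad \ell=\frac1{1+\kappa y},\qquad \frac\ell u=\frac a{1-\beta\xi}.
\]
Let $r$ have coordinates $y=s$ and $\xi=\eta$, both in $(0,\gamma)$. The benchmark is $u(r)=(1-\eta)/a$. The curve $S_r$ earns nothing above $p_n$. Its reciprocal revenue is affine in $y$ between knots, so on $(p_{n-1},p_n]$ it earns
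\begin{equation}\label{eq:phi}
\varphi_s(y)=\begin{cases}\big(1-(\gamma-s)y/s\big)^{-1},&y\le s,\\ (a+y)^{-1},&y\ge s.\end{cases}
\end{equation}
Equivalently,
\[
\varphi_s=u\cdot k(\xi/\eta),\qquad k(t)=\frac a{1-\gamma\min\{t,1\}} .
\]
Indeed, for $y\le s$ the ratio $u/\varphi_s$ is affine in $\xi$. It equals $1/a$ at $\xi=0$ and $1$ at $\xi=\eta$. Note that $\int_0^1(1-k)=\bxi$, and hence $0<\bxi<\gamma$.

\emph{Step 2: the mechanism attains the bound.} Write $m=m(\xi^*)$ and $B=B(\xi^*)$. For a measure $\psi$, define the slack $h_\psi(r)=(\Rev(\psi,S_r)-rU(r))/R_0$. Part (i) of $\psi^*$ is $d\xi/(a\bxi u)$ on $(0,\xi^*)$. So for $\eta\in(0,\gamma)$,
\[
a\,h_{\psi^*}=am+\frac1{\bxi}\int_0^{\xi^*}k(\xi/\eta)\,d\xi-(1-\eta)
=\eta-\frac1{\bxi}\int_0^{\xi^*}\big(1-k(\xi/\eta)\big)\,d\xi\ge0,
\]
with equality if $\eta\le\xi^*$.

The integral of $\ell$ against parts (i) and (ii) is $B$. Moreover $B\ge m+\xi^*/\bxi\ge1$, and $B>1$ if $\xi^*>0$. For $r\in[p_n,p_{n+1})$, the revenue of $\psi^*$ is $\max\{B,\ell(r)\}$. So the slack is non-negative, and it is zero if $\ell(r)\ge B$. Since $|\psi^*|=\Phi(\xi^*)$, inequality \eqref{eq:chain} gives $\Val(\psi^*/|\psi^*|)\ge1/\Phi(\xi^*)$.

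\emph{Step 3: the first-order condition.} On $[0,\bxi]$ we have $\ell\le1<u$. So $B'(\xi)=-(1-\ell/u)/(a\bxi)<0$, and
\[
a\bxi\,\Phi'(\xi)=\frac{1-\theta\ell}{u}+\theta-1,
\]
where $\theta=1/B(\xi)$ if $B(\xi)<E$, and $\theta=0$ if $B(\xi)>E$. Where $B(\xi)=E$, these two choices give the right and the left derivative, respectively.

At $\xi=0$ the right side is $(1-\theta)(a-1)$ with $\theta\le a$, which is negative. Hence $\xi^*>0$. Let $y^*$ be the corresponding value of $y$. By optimality of $\xi^*$, there is $\theta\in[0,1/B]$, equal to $1/B$ if $B<E$ and to $0$ if $B>E$, such that
\begin{equation}\label{eq:foc}
\bmu:=\frac{1-\theta\ell(y^*)}{u(y^*)}>0,\qquad \bmu+\theta\le1,\qquad \bmu+\theta=1\ \text{ if }m>0 .
\end{equation}

\emph{Step 4: Nature's mixture below $p_n$.} Primes now denote derivatives in $y$. The function $\varphi_s$ is strictly convex on each side of $s$, and its slope drops at $s$ by
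\[
J(s)=\frac{\gamma}{s(a+s)^2}>0 .
\]
For $y\le s$ let $D(y,s)=\varphi_s(y)-u(y)$, with derivatives at $y=s$ taken from the left. Then $D(s,s)=0$ and $D'(s,s)=J(s)$.

Put $\mu_0=-(\bmu u'+\theta\ell')(y^*)/J(y^*)>0$. Let $\mu$ consist of a mass $\mu_0$ at $y^*$ and a density $w$ on $(0,y^*]$, where
\begin{equation}\label{eq:volterra}
J(y)w(y)=\bmu u''(y)+\theta\ell''(y)+\int_{[y,y^*]}D''(y,s)\,\mu(ds).
\end{equation}
On each interval $[\varepsilon,y^*]$ with $\varepsilon>0$, this is a linear Volterra equation of the second kind with continuous data. It therefore has a unique continuous solution $w$ on $(0,y^*]$. The function
\[
f(y)=\bmu u(y)+\theta\ell(y)+\int_{[y,y^*]}D(y,s)\,\mu(ds)
\]
satisfies $f(y^*)=1$, $f'(y^*)=0$ and $f''=0$. Hence $f\equiv1$ on $(0,y^*]$.

Let $Q(y)=\bmu-\mu([y,y^*])$. For $\varepsilon\in(0,y^*]$, let $\mu_\varepsilon$ be the restriction of $\mu$ to $[\varepsilon,y^*]$ plus a mass $Q(\varepsilon)$ at $\varepsilon$. Its total mass is $\bmu$. Define
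\[
f_\varepsilon(y)=\int\varphi_s(y)\,\mu_\varepsilon(ds)+\theta\ell(y).
\]
Then $f_\varepsilon=f=1$ on $[\varepsilon,y^*]$. Also $f_\varepsilon(0)=\bmu+\theta\le1$, and the left derivative of $f_\varepsilon$ at $\varepsilon$ is $Q(\varepsilon)J(\varepsilon)$.

We claim that $Q>0$ and $w>0$ on $(0,y^*]$. If not, let $\varepsilon$ be the largest point with $\min\{Q,w\}\le0$. Then $\mu_\varepsilon\ge0$. Indeed, if $\varepsilon=y^*$ it is a single mass $\bmu$. Otherwise $w>0$ to the right of $\varepsilon$, and $Q(\varepsilon)\ge0$ by continuity.

It follows that $f_\varepsilon$ is strictly convex on $[0,\varepsilon]$. Since $f_\varepsilon(0)\le f_\varepsilon(\varepsilon)$, its left derivative at $\varepsilon$ is positive. So $Q(\varepsilon)>0$. Equation \eqref{eq:volterra} now reads
\[
J(\varepsilon)w(\varepsilon)=Q(\varepsilon)u''(\varepsilon)+\theta\ell''(\varepsilon)+\int_{[\varepsilon,y^*]}\varphi_s''(\varepsilon)\,\mu(ds)>0,
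\]
a contradiction. This proves the claim. Hence every $\mu_\varepsilon$ is a positive measure, and $f_\varepsilon\le1$ on $[0,\varepsilon]$ by convexity.

\emph{Step 5: Nature's mixture above $p_n$, and duality.} Define a measure $\tau$ of mass $\theta$ on oracle prices in $(p_n,p_{n+1}]$. Here $r=p_{n+1}$ stands for the monotone limit of $S_r$, and of the slack, as $r\uparrow p_{n+1}$. If $B<E$, let $\tau$ have density $1/t^2$ in the coordinate $t=\ell(r)\in(B,E)$, and mass $1/E$ at $p_{n+1}$. Otherwise put all of its mass at $p_{n+1}$. View $\mu_\varepsilon$ as a measure on oracle prices, and let
\[
F_\varepsilon(p)=\frac1{R_0}\int pS_r(p)\,(\mu_\varepsilon+\tau)(dr).
\]

We check that $0\le F_\varepsilon\le1$.
\begin{itemize}
\item For $y\in[0,y^*]$, we have $F_\varepsilon=f_\varepsilon\le1$.
\item At lower prices, every curve in the mixture earns at most what it earns at $y^*$.
\item For $p\in(p_n,p_{n+1})$, we have $F_\varepsilon(p)=\ell(p)\,\tau([p,p_{n+1}])\le1$, with equality if $\ell(p)>B$.
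\item From $p_{n+1}$ on, $F_\varepsilon=0$.
\end{itemize}
By \eqref{eq:foc}, $F_\varepsilon=1$ holds $\psi^*$-almost everywhere outside $\{0<y<\varepsilon\}$. By Step~2, $h_{\psi^*}=0$ on the support of $\mu_\varepsilon+\tau$.

Now let $\psi$ satisfy $H_\psi\ge1$, so that $h_\psi\ge0$. Then
\[
|\psi|\ge\int F_\varepsilon\,d\psi=\int F_\varepsilon\,d\psi^*+\int h_\psi\,d(\mu_\varepsilon+\tau).
\]
Letting $\varepsilon\to0$ yields
\begin{equation}\label{eq:gap}
|\psi|-\Phi(\xi^*)\ge\int_0^{y^*}h_\psi(s)\,w(s)\,ds+\int h_\psi\,d\tau\ge0 .
\end{equation}
Thus $V=1/\Phi(\xi^*)$.

\emph{Step 6: the case $a=1$.} Here $u=\ell\le1$ on $(p_{n-1},p_n]$, so only oracle prices in $[p_n,p_{n+1})$ matter. Let $\psi^*$ be a unit mass at $p_n$ plus $d\ln\ell$ on $(p_n,p_{n+1})$. Its slack is zero at all these prices, and its mass is $1+\ln E$. Step~5 with $B=\theta=1$ and $\mu_\varepsilon=0$ gives the matching bound.
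\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:one}}]
Here $n=1$, $\kappa=1$, $u(p)=p/(qp_1)$ and $\ell(p)=p/(qp_1+(1-q)p)$. This gives the first statements.

The function $m(\xi)-\ln(1-\xi)/\bxi$ is decreasing on $[0,\bxi]$, because $\bxi<1-a$. So $\xi^*=\bxi$ whenever $B(\bxi)\ge E$. We have $B(\bxi)=-\ln(1-x)/x$, where $x=\beta\bxi=1-q-q\ln(1/q)$ is decreasing in $q$. If $q\le1/5$, then $x>0.47$. Hence $B(\bxi)\ge1+x/2+x^2/3>5/4\ge1/(1-q)\ge E$.
\end{proof}

\subsection{Finite Menus}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:menu}}]
Let $\Psi$ be supported on $M$ prices. We may assume that $\lambda=\Val(\Psi)\ge V/2$. Put $\psi=\Psi/\lambda$ and $h=h_\psi\ge0$. Then
\[
V-\lambda=\lambda V\big(|\psi|-\Phi(\xi^*)\big),
\]
so it suffices to bound the integrals in \eqref{eq:gap} from below.

Since $w$ is continuous and positive, the measure $w(s)\,ds$ has a density in $\eta$ that is bounded away from zero on $[\xi^*/2,\xi^*]$. The atoms of $\psi$ divide this range into at most $M+1$ intervals. For $\xi<\eta$ we have $k(\xi/\eta)=a+a\gamma\xi/(\eta-\gamma\xi)$. So on each interval,
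\[
h(\eta)=\text{const}+\frac\eta a+Y(\eta),\qquad Y(\eta)=\sum_{0\le\xi_j<\eta}\frac{c_j}{\eta-\gamma\xi_j},\qquad c_j\ge0,
\]
where the $\xi_j$ are the coordinates of the atoms. The denominators lie in $(0,1]$. Hence $Y''\ge2|Y'|$, and $|Y'|$ is non-increasing.

Consider an interval of length $\Lambda\le1$. If $|Y'|\ge1/(2a)$ at its midpoint, then $h''\ge1$ on its left half. Otherwise $h'\ge1/2$ on its right half. In either case $h\ge0$ implies that $\int h\,d\eta\ge\Lambda^3/192$ over the interval. Summing over the intervals and using convexity of the cube, the first integral in \eqref{eq:gap} is at least $\delta/M^2$.

If $E>1/a$, then $B\le B(0)=1/a<E$. The atoms divide $(B,E)$ into at most $M+1$ intervals, on each of which $h=\text{const}-t\ge0$. An interval of length $\Lambda$ contributes at least $\Lambda^2/(2E^2)$ to $\int h\,d\tau$. The sum is at least $(E-B)^2/(2E^2(M+1))$.
\end{proof}

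\subsection{The General Class}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:general}}]
If $r$ is a tested price, then $S_r=L$. If $r\in(p_i,p_{i+1})$, then $S_r$ equals $q_i$ on $(p_i,r]$ and equals $L$ elsewhere. Let $b=\Rev(\psi,L)$. Then $H_\psi\ge1$ holds if and only if $b\ge R_0$ and
\[
(q_i-q_{i+1})\int_{(p_i,r]}p\,d\psi\ge(q_ir-b)^+\qquad\text{for all $i$ and all }r\in(p_i,p_{i+1}).
\]
For $b\ge R_0$, the measure $\nu_b$ satisfies these inequalities with equality.

Suppose that $H_\psi\ge1$. On each gap, both $L(p)$ and $1/p-L(p)/R_0$ are non-negative and non-increasing. Apply (F3) to the measures $p\,d\psi$ and $p\,d\nu_b$. The first function gives $b\ge\Rev(\nu_b,L)$, that is, $m_b\ge0$. Since $R_L\le R_0$ everywhere, the second gives
\[
|\psi|=\frac b{R_0}+\int\Big(1-\frac{R_L}{R_0}\Big)d\psi\ge\frac b{R_0}+\int\Big(1-\frac{R_L}{R_0}\Big)d\nu_b=m_b+|\nu_b| .
\]

Conversely, let $b\ge R_0$ and $m_b\ge0$. Add to $\nu_b$ a mass $m_b$ at a tested price that earns $R_0$. The resulting measure satisfies $H_\psi\ge1$ and has mass $m_b+|\nu_b|$. The minimum over $b$ is attained because the objective is continuous and tends to infinity with $b$.
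\end{proof}

\end{document}
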